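\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\Ro}{{\mathbb{R}_0}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\bproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}

\begin{document}

\title{Optimal investment in a market with local time drift:\\ a proof without white noise calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agram and \O ksendal used white noise calculus to solve the logarithmic consumption and portfolio problem of a partially informed trader in a jump diffusion market whose drift contains the local time of a process $Y$ at a level $y$. We give an elementary proof of their theorem, with one coefficient corrected. As in their paper, $Y(t)$ has a bounded density, the trader knows the local time and jump coefficients, the conditional density $\Lambda(t)$ of $Y(t)$ at $y$ is square integrable, and the conditional excess return is positive. The white noise machinery is replaced by one identity between two measures, which is checked on rectangles.

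For delayed information, when the increments of $Y$ over the delay have bounded continuous densities, we compute $\Lambda$ and prove directly that there is no arbitrage. For Brownian $Y$ and positive constant coefficients, a short argument shows that the value tends to infinity as the delay vanishes, with no smallness condition on the jumps. In that case the value at a fixed positive delay is finite exactly when $y\neq0$, so the integrability of $\Lambda$ cannot be omitted.
\end{abstract}

\section{Introduction}

A fully informed trader can turn a singular drift into a riskless profit by holding the stock only on the null set of times that carries the drift. This goes back to Karatzas \& Shreve \cite[Appendix B]{KS}. Jarrow \& Protter \cite{JP} explained how a large trader can produce such a drift, and further examples are in \cite{F} and \cite{ACU}. Agram \& \O ksendal \cite{AO} studied what is left of this profit when the information is partial, for instance delayed. The aim of this paper is to prove their results by elementary means.

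The model is that of \cite{AO}. Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with L\'evy measure $\nu$ on $\Ro=\mathbb{R}\setminus\{0\}$. Write $\tN$ for the compensated measure, $\FF=\{\cf_t\}$ for the augmented filtration of $(B,N)$, $\lambda$ for Lebesgue measure and $\chi_F$ for an indicator. Two assets are traded on $[0,T]$:
\begin{itemize}
\item a bank account, with $dS_0(t)=r(t)S_0(t)dt$ and $S_0(0)=1$;
\item a stock, with $S(0)>0$ and
\begin{equation}\label{stock}
dS(t)=S(t^-)\Big[\mu(t)dt+\alpha(t)dL_t+\sigma(t)dB(t)+\int_\Ro\gamma(t,\zeta)\tN(dt,d\zeta)\Big].
\end{equation}
\end{itemize}
The coefficients are bounded and $\FF$-predictable, with $\sigma\geq\sigma_0>0$ and $\gamma>0$. For \eqref{stock} to make sense, $\int_0^T\int_\Ro\gamma^2d\nu\,dt<\infty$ a.s. The process $L$ is the local time at $y\in\mathbb{R}$ of the c\`adl\`ag process
\[
Y(t)=\int_0^t\phi(s)dB(s)+\int_0^t\int_\Ro\psi(s,\zeta)\tN(ds,d\zeta),
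\]
where $\phi\in L^2(\lambda)$ and $\psi\in L^2(\lambda\times\nu)$ are deterministic. This means that
\begin{equation}\label{local}
L_t=\lim_{\epsilon\to0}\int_0^t\delta_\epsilon(s)ds\ \text{ in }L^2(\lambda\times P),\qquad
\delta_\epsilon(s)=\frac{1}{2\epsilon}\chi_{\{|Y(s)-y|<\epsilon\}}.
\end{equation}
We make explicit two standing assumptions on which \cite{AO} also rests.
\begin{itemize}
\item[(A1)] The limit \eqref{local} exists and has a continuous version with $L_0=0$.
\item[(A2)] For each $t>0$, $Y(t)$ has a bounded density $q_t$.
\end{itemize}
In \cite{AO}, (A1) is used to solve the wealth equation, and $q_t$ is written as an absolutely convergent Fourier integral. A sufficient condition for (A2) is that $\int_0^t\phi^2ds>0$ for all $t>0$.

The trader's information is a filtration $\GG=\{\cg_t\}$ with $\cg_t\subseteq\cf_t$. If she consumes at the relative rate $c\geq0$ and keeps the fraction $u$ of her wealth $X$ in the stock, then $X(0)=1$ and
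\begin{equation}\label{wealth}
dX(t)=X(t^-)\Big[\{r-c+(\mu-r)u\}dt+u\alpha\,dL_t+u\sigma\,dB(t)+\int_\Ro u\gamma\,\tN(dt,d\zeta)\Big].
\end{equation}
The pair $(c,u)$ is \emph{admissible} if it is $\GG$-predictable, $\EE\int_0^T(c^2+u^2)dt<\infty$, the integrals in \eqref{wealth} exist, and $X>0$. An \emph{arbitrage} is an admissible pair $(0,u)$ with $X(T)\geq S_0(T)$ a.s.\ and $P(X(T)>S_0(T))>0$.

Here and below we read ``$\GG$-adapted'' in \cite{AO} as ``$\GG$-predictable'', the term used in Section 4 of that paper. Adaptedness alone would not do: $\chi_{\{Y(t)=y\}}$ is adapted to every complete filtration, yet it collects all of $dL$ without risk.

\begin{problem}\label{prob}
Given $a\geq0$ and $b>0$, maximise over admissible pairs
\[
J(c,u)=\EE\Big[\int_0^Ta\ln(c(t)X(t))dt+b\ln X(T)\Big],
\]
where the first term is absent if $a=0$. The supremum is called the value.
\end{problem}

The main theorem of \cite{AO}, their Theorem 3.2, solves this problem. Their proof, the only one known to us, constructs the Donsker delta function $\delta_{Y(t)}(y)$ in the Hida distribution space by means of Wick exponentials. It then writes $dL_t=\delta_{Y(t)}(y)dt$ in that space and takes conditional expectations of distributions.

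Our point is that $L$ never has to be differentiated. It enters $J$ only through expectations $\EE\int h\,dL$ with $\GG$-predictable $h$, and these are determined by the case where $h$ is the indicator of a rectangle (Lemma \ref{key}). After that we maximise pointwise, as in \cite{AO} and in the classical theory of logarithmic utility \cite{GK}. The complete proof consists of Lemma \ref{key}, Lemma \ref{perf} and Theorem \ref{main}. The results of \cite{AO} on a positive delay and on a vanishing delay are treated in Theorems \ref{delay} and \ref{limit}.

Lemma \ref{key} computes a dual predictable projection by the standard method \cite[Chapter VI]{DM}. It is related to the Palm formula for local time of Fitzsimmons, Pitman \& Yor \cite{FPY}. That imperfect or delayed information can make a compensator absolutely continuous is a familiar idea in credit risk \cite{DL,GJZ}.

\begin{remark}\rm
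Three points in \cite{AO} need repair.

(i) Their equation for the optimal portfolio has the factor $a+b$ in front of the variance and $b+a(T-t)$ in front of the other terms. Their formula (3.3) gives the latter factor in every term, so it cancels. We prove the corrected equation \eqref{foc}.

(ii) Their Theorem 3.4 is deduced from their Theorem 3.2 without repeating its integrability hypothesis. We keep that hypothesis for the finiteness of the value, which can fail without it (Theorem \ref{bm}).

(iii) They infer absence of arbitrage from finiteness of the value. This inference is not valid in general; see \cite[Section 5]{FOS}. We therefore give a separate proof.
\end{remark}

\section{Preliminaries}

\subsection{The conditional Donsker delta function}

The statements of \cite{AO} involve the Donsker delta function only through $\EE[\delta_{Y(t)}(y)|\cg_t]$. This is an ordinary random variable, the conditional density of $Y(t)$ at $y$. For general $\cg_t$ it is not defined separately in \cite{AO}. It is used there through the characteristic property of a conditional expectation, which we take as the definition.

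\begin{definition}\label{def}
$\Lambda(t)=\EE[\delta_{Y(t)}(y)|\cg_t]$ is the integrable $\cg_t$-measurable random variable, if there is one, such that
\[
\EE[\chi_F\Lambda(t)]=\lim_{\epsilon\to0}\EE[\chi_F\delta_\epsilon(t)]\quad\text{for all }F\in\cg_t.
\]
We say that $\Lambda$ exists if $\Lambda(t)$ exists for a.e.\ $t$ and has a jointly measurable version.
\end{definition}

For delayed information, Lemma \ref{dens} recovers the explicit formula of \cite{AO} from this definition. A jointly measurable adapted process agrees $\lambda\times P$-a.e.\ with a predictable one. We always choose $\GG$-predictable versions of $\Lambda\geq0$ and of other conditional expectations given $\cg_t$.

\subsection{Local time under partial information}

\begin{lemma}\label{key}
If $\Lambda$ exists, then for every $\GG$-predictable $h\geq0$,
\begin{equation}\label{id}
\EE\Big[\int_0^Th(t)dL_t\Big]=\EE\Big[\int_0^Th(t)\Lambda(t)dt\Big].
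\end{equation}
\end{lemma}

\bproof
Along some sequence $\epsilon\to0$, the limit \eqref{local} holds in $L^2(P)$ for every $t$ in a set $D\subseteq(0,T)$ of full measure. Let $s<t$ belong to $D$ and let $F\in\cg_s$. Since $Y$ has independent increments, $\EE[\delta_\epsilon(v)]\leq\|q_s\|_\infty$ for all $v\geq s$. By bounded convergence,
\[
\EE[\chi_F(L_t-L_s)]=\lim_\epsilon\int_s^t\EE[\chi_F\delta_\epsilon(v)]dv=\int_s^t\EE[\chi_F\Lambda(v)]dv<\infty.
\]
So the two measures in \eqref{id} are finite and equal on the rectangles $(s,t]\times F$. These rectangles form a $\pi$-system generating the $\GG$-predictable $\sigma$-algebra of $(0,T)\times\Omega$, and countably many of them cover that set. Hence the measures coincide there. Neither charges $\{0,T\}\times\Omega$.
\fproof

For later use we note two consequences of the continuity of $L$ and of a.e.\ convergence in \eqref{local} along a subsequence. First, $L$ is a measurable functional of $Y$. Second, $L$ is a.s.\ constant on every interval on which $Y$ stays at a positive distance from $y$.

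\section{Optimal consumption and portfolio under partial information}

Put $w(t)=b+a(T-t)$ and $\ell(x)=x-\ln(1+x)$, with $\ell(x)=\infty$ for $x\leq-1$. The function $\ell$ is convex and nonnegative, and $\ell(x)\leq x^2/2$ for $x\geq0$. We begin with the usual expression for logarithmic utility.

\begin{lemma}\label{perf}
If $(c,u)$ is admissible and $\EE\int_0^T|u|dL<\infty$, then, in $[-\infty,\infty)$,
\[
J(c,u)=\EE\Big[\int_0^T\Big\{a\ln c+w\Big(r-c+(\mu-r)u-\tfrac12\sigma^2u^2-\int_\Ro\ell(u\gamma)d\nu\Big)\Big\}dt+\int_0^Twu\alpha\,dL\Big].
\]
\end{lemma}

\bproof
By the Dol\'eans-Dade formula,
\begin{equation}\label{sol}
\ln X(t)=\int_0^t\{r-c+(\mu-r)u\}ds+\int_0^tu\alpha\,dL+\ln Z(t),
\end{equation}
where $Z=e^{M-A}$ is the stochastic exponential of the local martingale $M$, and
\[
M(t)=\int_0^tu\sigma\,dB+\int_0^t\!\int_\Ro u\gamma\,d\tN,\qquad
A(t)=\frac12\int_0^t\sigma^2u^2ds+\int_0^t\!\int_\Ro\ell(u\gamma)\,dN.
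\]
We have $\EE[\ln Z(t)]=-\EE[A(t)]$. This is immediate if $\int_\Ro\gamma^2d\nu$ is bounded, for then $M$ is a martingale. In general it holds at $t\wedge\tau_n$, where $\tau_n$ localises $M$, and we let $n\to\infty$. Jensen's inequality for the supermartingale $Z$ gives ``$\leq$''. Fatou's lemma gives ``$\geq$'', because $(\ln^+Z)^2\leq Z$ makes the positive parts uniformly integrable.

In $\EE[A(t)]$ we may replace $dN$ by $d\nu\,ds$. Now take expectations in \eqref{sol}, and apply the identity $a\int_0^Tg\,dt+bg(T)=\int_0^Tw\,dg$, valid when $g(0)=0$, to each term. Fubini's theorem applies because all positive parts are integrable.
\fproof

The following is the main theorem of \cite{AO}.

\begin{theorem}[Optimal consumption and portfolio]\label{main}
Let $\alpha$ and $\gamma$ be $\GG$-predictable. Suppose that $\Lambda$ exists, that $\Lambda\in L^2(\lambda\times P)$, and that
\[
m(t):=\EE[\mu(t)-r(t)|\cg_t]+\alpha(t)\Lambda(t)>0\quad\lambda\times P\text{-a.e.}
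\]
Then Problem \ref{prob} has a finite value and an a.e.\ unique solution. The optimal consumption rate is
\[
c^*(t)=\frac{a}{b+a(T-t)},
\]
and the optimal portfolio $u^*(t)$ is the only positive root of
\begin{equation}\label{foc}
\EE[\sigma^2(t)|\cg_t]\,u^*(t)+\int_\Ro\frac{u^*(t)\gamma^2(t,\zeta)}{1+u^*(t)\gamma(t,\zeta)}\nu(d\zeta)=m(t).
\end{equation}
If $\nu=0$, this reads $u^*(t)=m(t)/\EE[\sigma^2(t)|\cg_t]$.
\end{theorem}

\bproof
For admissible $(c,u)$, Lemma \ref{key} gives $\EE\int_0^T|u|dL=\EE\int_0^T|u|\Lambda\,dt<\infty$, so Lemma \ref{perf} applies. Use \eqref{id} for the positive and negative parts of $wu\alpha$, and condition on $\cg_t$. This gives
\begin{equation}\label{J}
J(c,u)=\EE\Big[\int_0^T\big\{a\ln c(t)-w(t)c(t)+w(t)r(t)+w(t)f_t(u(t))\big\}dt\Big],
\end{equation}
where
\begin{equation}\label{f}
f_t(v)=m(t)v-\tfrac12\EE[\sigma^2(t)|\cg_t]v^2-\int_\Ro\ell(v\gamma(t,\zeta))\nu(d\zeta)\ \leq\ \frac{m(t)^2}{2\sigma_0^2}.
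\end{equation}
The function $c\mapsto a\ln c-wc$ has the unique maximiser $a/w=c^*$.

For a.e.\ $(t,\omega)$, $f_t$ is concave on $\mathbb{R}$ and strictly concave where it is finite. On $[0,\infty)$ it has the continuous derivative
\[
f_t'(v)=m(t)-\EE[\sigma^2(t)|\cg_t]v-\int_\Ro\frac{v\gamma^2}{1+v\gamma}d\nu.
\]
Since $f_t'(0)>0\geq f_t'(m/\sigma_0^2)$, the derivative has exactly one positive zero $u^*$, and $u^*\leq m/\sigma_0^2$. By concavity, $u^*$ is the unique maximiser of $f_t$ on $\mathbb{R}$. On the exceptional null set put $u^*=0$.

It remains to check admissibility. The process $u^*$ is predictable because, off that null set, $\{u^*>v\}=\{f_t'(v)>0\}$ for $v\geq0$. It is square integrable because $m$ is. Its integral against $\tN$ exists because, by \eqref{foc}, $\int_\Ro\frac{(u^*\gamma)^2}{1+u^*\gamma}d\nu\leq mu^*\in L^1(\lambda\times P)$. The wealth is positive because $u^*\gamma\geq0$. Finally $0\leq f_t(u^*)\leq m^2/(2\sigma_0^2)$, so $J(c^*,u^*)$ is finite.
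\fproof

\subsection{The case of delayed information}

Fix $\theta>0$, put $t_\theta=\max(0,t-\theta)$ and let $\cg_t=\cf_{t_\theta}$. We assume:
\begin{itemize}
\item[(A3)] For each $t\in(0,T]$, the increment $Y(t)-Y(t_\theta)$ has a bounded continuous density $p_t$.
\end{itemize}
This holds whenever the characteristic function of the increment is integrable, which is what the Fourier formulas (2.4) and (3.4) of \cite{AO} presuppose. In particular it holds if $\int_{t_\theta}^t\phi^2ds>0$ for all $t>0$.

\begin{lemma}\label{dens}
Under {\rm(A3)}, $\Lambda$ exists and $\Lambda(t)=p_t(y-Y(t_\theta))$.
\end{lemma}

\bproof
The increment is independent of $\cg_t$, so
\[
\EE[\delta_\epsilon(t)|\cg_t]=\frac1{2\epsilon}\int_{y-\epsilon}^{y+\epsilon}p_t(x-Y(t_\theta))dx.
\]
As $\epsilon\to0$ this converges boundedly to $p_t(y-Y(t_\theta))$.
\fproof

Writing $p_t$ by Fourier inversion gives formula (3.4) of \cite{AO}.

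\begin{theorem}\label{delay}
Let $\cg_t=\cf_{t_\theta}$ with $\theta>0$, assume {\rm(A3)}, and let $\alpha$ and $\gamma$ be $\GG$-predictable.
\begin{itemize}
\item[(i)] If $\Lambda\in L^2(\lambda\times P)$, the value is finite. If also $m>0$, the optimal pair is that of Theorem \ref{main}, with $\Lambda(t)=p_t(y-Y(t_\theta))$.
\item[(ii)] There is no arbitrage, whether or not the conditions in {\rm(i)} hold.
\end{itemize}
\end{theorem}

\bproof
(i) This follows from Lemma \ref{dens} and Theorem \ref{main}. Finiteness needs only \eqref{J} and \eqref{f}, which do not use the sign of $m$.

(ii) The trader's last positions are fixed in advance, so we can give $B$ a large drift against them. We do this in a way that creates no extra local time.

Let $(0,u)$ be admissible, put $V=X/S_0$, and suppose that $V(T)\geq1$ a.s. Let $\tau\in[0,T]$ be the least number with $\EE\int_\tau^T|u|dt=0$. By Lemma \ref{key} we also have $\int_\tau^T|u|dL=0$, so $V(T)=V(\tau)$. It suffices to show that $\tau=0$.

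Assume that $\tau>0$. The restrictions of $u$ and $\alpha$ to $[0,\tau]$ are $\cf_{\tau_\theta}$-measurable. Choose $s\in(\tau_\theta,\tau)$ such that
\[
\text{either\quad(a) }\phi=0\text{ a.e.\ on }(s,\tau),\qquad\text{or\quad(b) }\int_{\tau_\theta}^s\phi^2dt>0.
\]
Put
\[
h=\operatorname{sgn}(u)\chi_{\{u\phi\geq0\}}\chi_{(s,\tau]},\qquad H=\int_s^\tau hu\,dt.
\]
Replacing $(Y,y)$ by $(-Y,-y)$ changes the sign of $\phi$ and preserves $L$. By the minimality of $\tau$, we may therefore assume that $P(H>0)>0$.

Let $dQ_n=\exp(-n\int_0^Th\,dB-\frac{n^2}2\int_0^Th^2dt)dP$, so that $Q_n=P$ on $\cf_s$. By Girsanov's theorem \cite[III.3.24]{JS}, under $Q_n$ the process $B_n=B+n\int_0^\cdot h\,dt$ is an $\FF$-Brownian motion and $N$ keeps its $\FF$-compensator. Hence
\[
Y_n:=Y+n\int_0^\cdot h\phi\,dt\ \geq\ Y
\]
has the same conditional law given $\cf_s$ under $Q_n$ as $Y$ has under $P$. Substituting $dB=dB_n-nh\,dt$ in \eqref{sol} gives
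\[
0\leq\ln V(\tau)\leq W+I-n\sigma_0H+\ln Z_n.
\]
Here $W=\ln V(s)+\|\mu-r\|_\infty\int_s^\tau|u|dt$ is $\cf_s$-measurable, $I=\int_s^\tau u\alpha\,dL$, and $Z_n$ is the value at $\tau$ of the stochastic exponential of the $Q_n$-local martingale $\int_s^\cdot u\sigma\,dB_n+\int_s^\cdot\int_\Ro u\gamma\,d\tN$. In particular $\EE_{Q_n}[Z_n]\leq1$. For the event $F_k=\{H\geq1/k,\ W\leq k,\ I\leq k\}$, Markov's inequality now gives
\begin{equation}\label{small}
Q_n(F_k)\leq e^{2k-n\sigma_0/k}\longrightarrow0\quad\text{as }n\to\infty.
\end{equation}

In case (a), $Y_n=Y$. Since $L$ is a functional of $Y$, we get $Q_n(F_k)=P(F_k)$. This is positive for large $k$, contradicting \eqref{small}.

In case (b), $I=0$ on $\{\sup_{[s,\tau]}Y_n<y\}$, because $Y\leq Y_n$. Therefore, for every $n$,
\[
Q_n(F_k)\geq P\Big(H\geq1/k,\ W\leq k,\ \sup_{[s,\tau]}Y<y\Big).
\]
As $k\to\infty$, the right side increases to $P(H>0,\ \sup_{[s,\tau]}Y<y)$. This probability is positive, since $G=\int_{\tau_\theta}^s\phi\,dB$ is a nondegenerate Gaussian variable independent of the pair $(H,\sup_{[s,\tau]}Y-G)$. Again \eqref{small} is contradicted.
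\fproof

\begin{remark}\label{bounded}\rm
Suppose that $y\neq0$, $\phi^2\geq\phi_0^2>0$ and $\int_\Ro\psi^2d\nu\leq C$. Then $\Lambda$ is bounded for each $\theta>0$, so the finiteness statement in (i) applies. To see this, let $g_v$ be the centred Gaussian density of variance $v$. For $t\geq\theta$ we have $p_t\leq(2\pi\phi_0^2\theta)^{-1/2}$. For $t<\theta$, split according to whether the jump part of $Y(t)$ exceeds $|y|/2$ in modulus. Chebyshev's inequality gives
\[
\Lambda(t)=p_t(y)\leq\sup_{v>0}g_v(y/2)+(2\pi\phi_0^2t)^{-1/2}\,\frac{4Ct}{y^2}.
\]
\end{remark}

\section{The limit of vanishing delay}

Let $\widehat J_\theta$ be the value for the delay $\theta\geq0$. The second main result of \cite{AO}, their Theorem 4.1, states that $\widehat J_\theta\to\infty$ as $\theta\to0$ in the setting
\begin{equation}\label{const}
Y=B,\qquad r=0,\qquad\mu,\alpha,\sigma\text{ positive constants},\qquad\gamma=\gamma(\zeta)\text{ deterministic},
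\end{equation}
provided that $a=0$, $b=1$ and $\int_\Ro\gamma^2d\nu<\sigma^2$. The next theorem contains this, because for $Y=B$ Lemmas \ref{key} and \ref{dens} give $\EE[L_T]=\int_0^Tg_t(y)dt\in(0,\infty)$. The proof uses a delayed approximation of the full information arbitrage in \cite{KS,JP}.

\begin{theorem}\label{limit}
Suppose that $\alpha\geq\alpha_0>0$, that $\int_\Ro\gamma^2d\nu$ is bounded, and that $0<\EE[L_T]<\infty$. Then $\lim_{\theta\to0^+}\widehat J_\theta=\infty$ and $\widehat J_0=\infty$.
\end{theorem}

\bproof
Write $Y_-(t)=Y(t^-)$. For $K\geq1$ and $\epsilon>0$, the portfolio
\[
u_\theta(t)=K\chi_{\{t>\theta,\ |Y_-(t-\theta)-y|<\epsilon\}}
\]
is admissible for the delay $\theta$. Lemma \ref{perf} and the bound $\ell(x)\leq x^2/2$ give
\[
\widehat J_\theta\geq J(c^*,0)-CK^2\int_0^TP(|Y(t)-y|<\epsilon)dt+b\alpha_0\,\EE\Big[\int_0^Tu_\theta\,dL\Big],
\]
with $C$ independent of $K$, $\epsilon$ and $\theta$.

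We have $Y_-(t)=y$ for $dL$-a.e.\ $t$. Indeed, $L$ is constant near any continuity point of $Y$ where $Y\neq y$, and $dL$ does not charge the countably many jump times. At each $t>0$ with $Y_-(t)=y$ we have $u_\theta(t)=K$ for all small $\theta$. So the last expectation tends to $K\EE[L_T]$ as $\theta\to0$.

Next let $\epsilon\to0$. By (A2) the middle term disappears, leaving
\[
\liminf_{\theta\to0^+}\widehat J_\theta\geq J(c^*,0)+b\alpha_0K\,\EE[L_T].
\]
Since $K$ is arbitrary and $\widehat J_0\geq\widehat J_\theta$, both claims follow.
\fproof

\section{The case of Brownian local time}

We close by showing that the integrability condition in Theorem \ref{delay}(i) cannot be omitted.

\begin{theorem}\label{bm}
Assume \eqref{const} and let $\theta>0$. There is no arbitrage, and $\widehat J_\theta<\infty$ if and only if $y\neq0$.
\end{theorem}

\bproof
Absence of arbitrage, and finiteness for $y\neq0$, follow from Theorem \ref{delay} and Remark \ref{bounded}. Let $y=0$. We may assume that $\theta\leq T$, since all delays $\theta\geq T$ give the same filtration. By Lemma \ref{dens}, $\Lambda(t)=(2\pi t)^{-1/2}$ for $0<t\leq\theta$. Put $\rho=\sigma^2+\int_\Ro\gamma^2d\nu$ and $u_n=\rho^{-1}\alpha\Lambda\chi_{(1/n,\theta]}$ for $n>1/\theta$. This portfolio is bounded, nonnegative and deterministic. Lemmas \ref{key} and \ref{perf} give
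\[
J(c^*,u_n)-J(c^*,0)\geq b\int_{1/n}^\theta\Big(\alpha\Lambda u_n-\frac\rho2u_n^2\Big)dt=\frac{b\alpha^2}{4\pi\rho}\ln(n\theta),
\]
which tends to infinity with $n$.
\fproof

The finite value stated for $y=0$ in \cite[Theorem 5.1]{AO} comes from using $(2\pi\theta)^{-1/2}$ in place of $(2\pi t)^{-1/2}$ for $\Lambda(t)$ on $(0,\theta]$.

\end{document}
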